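\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation*}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SiLU}{\mathrm{SiLU}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\DeclareMathOperator{\msoftmax}{msoftmax}
\DeclareMathOperator{\spn}{span}

\title{Implementing MLPs with Logarithmically Many Attention Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Huben and Morris showed that an MLP layer with $\ell$ SiLU neurons is a sum of $\ell$ masked attention heads. We prove that $\lceil\log_2(\ell+1)\rceil$ heads suffice, still with no error, if the heads are placed in successive layers and the residual stream is padded with scratch tokens and features. More precisely, layers with $H_1,\dots,H_L$ heads can implement the MLP whenever $\prod_j(H_j+1)\geq \ell+1$. For almost every MLP on $\R^D$ with $\ell<D^2$, this condition is also necessary, however much padding is used. We also prove that the saving is impossible with the single bias token and mask of Huben and Morris, and that our number of tokens is optimal up to logarithmic factors when $\ell=O(D)$. Finally, we obtain logarithmic head counts for approximating ReLU and GeLU layers uniformly on all inputs, and for implementing SiLU layers exactly with no masking.
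\end{abstract}

\section{Introduction}

A transformer \citep{vaswani} is built from attention sublayers and multilayer-perceptron (MLP) sublayers. Motivated by interpretability methods designed for attention-only models \citep{elhage}, \citet{huben} proved that the first kind of sublayer can replace the second: after one ``bias token'' is added, an MLP with $\ell$ SiLU neurons is exactly a sum of $\ell$ masked attention heads. They identify the number of heads as the main obstacle to using their result, since a layer of the size found in GPT-3 needs 49152 of them.

Later work has shown that softmax attention alone is a universal approximator on compact sets \citep{hu}, and has found minimum head counts for parity in one layer \citep{rst} and for looped self-attention \citep{chen}. Closest to our question, \citet{usami} show that fusing $d$ sigmoid heads into one head with fixed keys and values takes $2^d$ key--value pairs. Depth is known to help with some tasks: $O(\log k)$ single-head layers can represent conditional $k$-grams \citep{markov}. However, the standard way of spreading a layer's heads over several layers leaves their number unchanged \citep[Section 5.5]{cookbook}. We know of no earlier exact implementation of a general SiLU layer with fewer than $\ell$ heads.

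This work determines how many heads are needed. In Theorem \ref{thm:main} we show that the right quantity to compare with $\ell$ is the number of \emph{paths} through the heads, which can be exponential in the number of heads. The 49152 heads above become 16, and for almost all weights 15 are not enough. The construction uses scratch tokens, in the spirit of the pause tokens of \citet{goyal}, and Theorem \ref{thm:transformer} applies it to a whole transformer. Theorems \ref{thm:lower} and \ref{thm:sparse} give lower bounds on heads, tokens and unmasked entries. They show in particular that the head count of Huben and Morris is optimal if one keeps either their single layer or their mask. Theorem \ref{thm:gated} and Corollary \ref{cor:relu} treat other activation functions and arbitrarily wide MLPs, and Theorem \ref{thm:unmasked} removes the masks.

\section{Background}

\begin{notation*}
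We follow the notation of \citet{huben}: $M_{n,k}$ is the set of real $n$-by-$k$ matrices, $X\oplus Y$ is a block diagonal matrix, and $[X|Y]$ is a horizontal concatenation. Rows of the residual stream are \emph{tokens} and columns are \emph{features}. Probability vectors are row vectors, and $\delta_u$ is the point mass at $u$. We put $\sigma(t)=1/(1+e^{-t})$, $\SiLU(t)=t\sigma(t)$ and $\ReLU(t)=\max(t,0)$. A function $\alpha:\R\to\R$ is \emph{ReLU-like} if it is continuous and $\alpha(t)-\ReLU(t)\to0$ as $|t|\to\infty$. Examples are ReLU, SiLU, GeLU and softplus.
\end{notation*}

\begin{definition}
An \emph{MLP with $\ell$ neurons} and activation $\alpha$ is a map $f:M_{N,D}\to M_{N,D}$ that acts on each row $x$ by
\[ f(x)=\sum_{i=1}^\ell \alpha(xa_i+b_i)\,v_i, \qquad a_i\in M_{D,1},\quad b_i\in\R,\quad v_i\in M_{1,D}. \]
It is \emph{separated} if the $a_i$ are nonzero and pairwise non-parallel. It is \emph{nondegenerate} if, in addition, the matrices $I_D,a_1v_1,\dots,a_\ell v_\ell$ are linearly independent.
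\end{definition}

The generalized SiLU activations $c_1\SiLU(c_2t)$ of Huben and Morris reduce to SiLU by rescaling the weights, so our results on SiLU cover them.

If $1\le\ell<D^2$, then almost every MLP is nondegenerate. Indeed, each of the two conditions fails on an algebraic set of weights, and each holds somewhere. For the second, take the $a_iv_i$ to be distinct matrix units other than the top-left one.

\begin{definition}
A \emph{mask} is a square $\{0,1\}$-matrix $\Lambda$ with no zero row. The matrix $\msoftmax(Q,\Lambda)$ is obtained by applying softmax, in each row of $Q$, to the entries where $\Lambda$ is $1$, and putting $0$ elsewhere. A \emph{masked attention head} on $M_{T,E}$ is a map
\[ h(Z)=\msoftmax(ZW_{QK}Z^\top,\Lambda)\,Z\,W_{OV},\qquad W_{QK},W_{OV}\in M_{E,E}. \]
The first factor is its \emph{attention matrix}, and the entries of $ZW_{QK}Z^\top$ are its \emph{logits}.
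\end{definition}

\begin{definition}
An \emph{attention stack of shape $(H_1,\dots,H_L)$}, with $T\geq N$ tokens and $E\geq D$ features, consists of a fixed matrix $C\in M_{T,E}$ whose top-left $N$-by-$D$ corner is zero, and heads $h_{j,k}$ on $M_{T,E}$ for $1\le j\le L$ and $1\le k\le H_j$. On input $X\in M_{N,D}$ it computes
\[ Z_0=(X\oplus\mathbf 0)+C,\qquad Z_j=Z_{j-1}+\sum_{k=1}^{H_j}h_{j,k}(Z_{j-1}). \]
Its \emph{output} $F(X)$ is the top-left $N$-by-$D$ corner of $Z_L$. It \emph{implements} $f$ if $F(X)=X+f(X)$ for all $X$. We write $H=\sum_jH_j$ for the total number of heads.
\end{definition}

Thus an implementation reproduces the MLP sublayer in place, including its skip connection, and the padding does not depend on the input. The main theorem of Huben and Morris gives an implementation of shape $(\ell)$ with $Z_0=X\oplus[1]$, for SiLU MLPs without biases.

Call a pair $s=(j,k)$ naming a head a \emph{letter}. A \emph{word} is a sequence of letters from strictly increasing layers. Counting the empty word $\varnothing$, there are $\prod_j(H_j+1)$ words. Let $W_s$ be the $W_{OV}$ matrix of head $s$, and let $A_s$ be its attention matrix on the input at hand. For $p=s_1\cdots s_m$ put $A_p=A_{s_m}\cdots A_{s_1}$ and $W_p=W_{s_1}\cdots W_{s_m}$. Expanding the recursion gives
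\begin{equation}\label{eqn:paths}
Z_L=\sum_p A_pZ_0W_p .
\end{equation}
This is the path expansion of \citet{elhage} and \citet{dong}. The former call its composite terms virtual attention heads.

\section{Implementing MLP Layers with Few Attention Heads}

In this section we implement an MLP with one word for each neuron.

As Huben and Morris observed, a softmax over two tokens produces the factor $\sigma(y)$ in $\SiLU(y)=\sigma(y)y$. We let the first head of a word apply this factor, and let the remaining heads pass the result along a chain of scratch tokens. The value matrices carry the neuron's input $y$ along the same word. Words that share heads interfere with each other, but we arrange for the interference to be linear, so that it can be subtracted at the end.

\begin{theorem}\label{thm:main}
Let $f$ be a SiLU MLP on $M_{N,D}$ with $\ell\ge1$ neurons. If
\begin{equation}\label{eqn:main}
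\prod_{j=1}^L(H_j+1)\geq \ell+1,
\end{equation}
then $f$ is implemented by an attention stack of shape $(H_1,\dots,H_L)$ with
\[ T\leq N\bigl(2\ell\log_2(\ell+1)+3\bigr),\qquad E\leq D+3\ell\log_2(\ell+1)+3. \]
Conversely, suppose $f$ is nondegenerate and some stack of shape $(H_1,\dots,H_L)$, with any $T$ and $E$, satisfies $F(X)=X+f(X)$ on a nonempty open set. Then \eqref{eqn:main} holds.

In particular, the least number of heads that implement a nondegenerate $f$ is exactly $\lceil\log_2(\ell+1)\rceil$.
\end{theorem}

The last sentence follows from the others because $\prod_j(H_j+1)\le 2^H$, with equality when each layer has one head. We prove the converse in Section \ref{sec:lower}.

The construction uses the following layout. Let $\mathcal R$ be a finite set of \emph{roles} with a distinguished element $\star$. The tokens are the pairs $(n,u)$ with $1\le n\le N$ and $u\in\mathcal R$, and the tokens $(n,\star)$ are the first $N$ rows. The features form three blocks:
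\begin{itemize}
\item the \emph{data block}, equal to the row $x_n$ of $X$ at $(n,\star)$ and to zero elsewhere;
\item the \emph{label block}, equal to $\delta_u$ at $(n,u)$;
\item the \emph{work block}, initially zero.
\end{itemize}
Our heads will write only to the work block, so the other two blocks keep these values in every layer.

\begin{lemma}\label{lem:patterns}
Let $P(x)$ be a stochastic matrix indexed by $\mathcal R$. Suppose that each row $u$ is either constant or of the form
\[ \sigma(xa+b)\,\mu+\bigl(1-\sigma(xa+b)\bigr)\,\nu, \]
where $\mu,\nu$ are constant probability vectors with disjoint supports, and where $u=\star$ or $\mu=\delta_\star$. Here $a,b,\mu,\nu$ may depend on $u$. Then there are a mask and a matrix $W_{QK}$ for which each token $(n,u)$ attends to $(n,v)$ with weight $P(x_n)_{uv}$, whatever the work block contains.
\end{lemma}

\begin{proof}
In row $(n,u)$, unmask exactly the tokens $(n,v)$ with $v$ in the support of row $u$ of $P$. It suffices to produce the logits $\log P_{uv}$ in a constant row, and
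\[ \log(\mu_v+\nu_v)+\mathbf 1[\mu_v>0]\,(x_na+b) \]
in any other row. Put the terms that do not involve $x_n$ in the label--label block of $W_{QK}$. If $u=\star$, the remaining term is bilinear in the query's data block and the key's label. If $u\ne\star$, it occurs only for $v=\star$, and is bilinear in the query's label and the key's data block. The data block vanishes away from the role $\star$, so these bilinear terms affect no other unmasked logit.
\end{proof}

\begin{lemma}\label{lem:readout}
Suppose a stack starts with a zero work block and writes only to that block. Suppose there is a fixed matrix $R$ such that, for $n\le N$, the final work block $w$ of the $n$th token satisfies $wR=f(x_n)$. Then a stack with the same shape, masks and $C$ implements $f$.
\end{lemma}

\begin{proof}
Let $G$ be the invertible matrix that acts on the three blocks by $[x|\lambda|w]\,G=[x+wR|\lambda|w]$. Replace each $W_{QK}$ by $G^{-1}W_{QK}G^{-\top}$ and each $W_{OV}$ by $G^{-1}W_{OV}G$. The new heads satisfy $h'(ZG)=h(Z)G$, and $Z_0G=Z_0$. By induction the new residual stream is $Z_jG$, and the corner of $Z_LG$ is $X+f(X)$.
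\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, construction]
By \eqref{eqn:main} there are at least $\ell$ nonempty words. Let $p_1,\dots,p_\ell$ be the $\ell$ shortest, breaking ties arbitrarily. Let $m_i$ be the length of $p_i$, and let $p_i^k$ be its prefix of length $k$. Every nonempty subsequence of $p_i$ is again one of the chosen words, so $m_i\leq\log_2(\ell+1)$.

Different values of $n$ will not interact, so we drop $n$ and write $y_i=xa_i+b_i$ and $\sigma_i=\sigma(y_i)$.

\emph{Attention patterns.} Take the roles $\star$, a null role $\circ$, and $(i,k)$ for $1\le i\le\ell$ and $1\le k\le m_i$. Let
\[ \omega=\frac1\ell\sum_{i=1}^\ell\delta_{(i,m_i)}. \]
For each letter $s$, define a stochastic matrix $P_s$ as follows. Row $\circ$ is $\delta_\circ$. Row $(i,k)$ is $\delta_\circ$ unless $s$ is the $k$th letter of $p_i$, in which case it is
\[ \sigma_i\delta_\star+(1-\sigma_i)\omega\quad\text{if }k=1,\qquad\qquad \delta_{(i,k-1)}\quad\text{if }k>1. \]
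Row $\star$ is the average of the rows $(i,m_i)$. In other words,
\begin{equation}\label{eqn:shadow}
\delta_\star P_s=\omega P_s.
\end{equation}
We first compute with these patterns, and then check that heads can produce them.

\emph{Path coefficients.} For a word $q=s_1\cdots s_m$, let $\xi_q$ be column $\star$ of $P_q=P_{s_m}\cdots P_{s_1}$, and let $c_q=\xi_q(\star)$. Thus $\xi_\varnothing=\delta_\star^\top$ and $\xi_{qs}=P_s\xi_q$, and $\xi_q(\circ)=0$ for every $q$. We have $\omega\xi_\varnothing=0$, while \eqref{eqn:shadow} gives $\omega\xi_q=c_q$ for $q\neq\varnothing$. Therefore
\[ \gamma_i(q):=\bigl(\sigma_i\delta_\star+(1-\sigma_i)\omega\bigr)\xi_q=\begin{cases}\sigma_i&\text{if }q=\varnothing,\\ c_q&\text{otherwise.}\end{cases} \]
By induction on $k$, the entry $\xi_p(i,k)$ equals $\gamma_i(q)$ if $p$ is a concatenation $q\,p_i^k$, and equals $0$ if $p$ does not end in $p_i^k$.

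Now $\ell c_{p_i}=\ell\,\omega\xi_{p_i}=\sum_{i'}\xi_{p_i}(i',m_{i'})$. Only those $i'$ for which $p_{i'}$ is a suffix of $p_i$ contribute, and each nonempty suffix of $p_i$ occurs for exactly one $i'$. The whole word contributes $\sigma_i$. For $1\le k<m_i$, the suffix that follows $p_i^k$ contributes $c_{p_i^k}$. Hence
\begin{equation}\label{eqn:invert}
\sigma_i=\ell\,c_{p_i}-\sum_{k=1}^{m_i-1}c_{p_i^k}.
\end{equation}

\emph{Producing the patterns.} Every row except row $\star$ already has the form required by Lemma \ref{lem:patterns}. Row $\star$ of $P_s$ is constant unless the one-letter word $s$ is some $p_i$. In that case $i$ is unique, and the row is $\sigma_i\mu+(1-\sigma_i)\nu$ with
\[ \mu=(\delta_\star+\rho)/\ell,\qquad \nu=(\omega+\rho)/\ell, \]
where $\rho$ is a sum of $\ell-1$ point masses at roles other than $\star$.

The supports of $\mu$ and $\nu$ may overlap. To separate them, give each role $u\ne\star$ a twin $u'$ that has the same row as $u$ in every $P_s$. In each such row $\star$, move the mass of $\nu$ from each $u$ to $u'$. By induction on the length of $q$, the new $\xi_q$ agrees with the old one on the old roles and satisfies $\xi_q(u')=\xi_q(u)$. So \eqref{eqn:invert} still holds, and Lemma \ref{lem:patterns} now applies to every $P_s$.

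\emph{Values.} Give the work block one coordinate $w_{i,k}$ for each $1\le i\le \ell$ and $1\le k\le m_i$. Let $w_{i,0}$ denote the linear function of the data and label blocks that equals $y_i$ at the role $\star$ and $0$ at all other roles. Let $W_s$ write $w_{i,k-1}$ into the coordinate $w_{i,k}$ whenever $s$ is the $k$th letter of $p_i$, and write zero into every other coordinate.

By induction on $k$, column $w_{i,k}$ of $Z_0W_q$ is zero unless $q=p_i^k$, in which case it is $y_i$ at $\star$ and zero elsewhere. By \eqref{eqn:paths}, the token with role $\star$ therefore ends with $w_{i,k}=c_{p_i^k}\,y_i$. Multiplying \eqref{eqn:invert} by $y_iv_i$ and summing over $i$ gives
\[ f(x)=\sum_{i=1}^\ell\Bigl(\ell\,w_{i,m_i}-\sum_{k=1}^{m_i-1}w_{i,k}\Bigr)v_i . \]
This is a fixed linear function of the work block, so Lemma \ref{lem:readout} yields a stack that implements $f$.

Finally, let $S=\sum_im_i\le\ell\log_2(\ell+1)$. There are $2S+3$ roles and $S$ work coordinates, so $T=N(2S+3)$ and $E=D+3S+3$.
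\end{proof}

\begin{example}
Take the dimensions of GPT-3, $D=12288$ and $\ell=49152$ \citep{brown}. For almost every SiLU MLP of this size, the least number of heads is $49152$ in one layer, $442$ in two layers, and $16$ if the depth is unrestricted. The last two numbers come from $221\cdot222<49153\le222^2$ and $2^{15}<49153\le 2^{16}$.
\end{example}

To convert a whole transformer, we clear the work block after each use.

\begin{definition}
A \emph{transformer} is a composition of sublayers $X\mapsto\mathrm{LayerNorm}(X+g(X))$ on $M_{N,D}$, where each $g$ is an MLP or a sum of attention heads.
\end{definition}

On a padded residual stream we let LayerNorm act only on the original $N$-by-$D$ corner, as is implicit in the corresponding proof of Huben and Morris. We apply it once at the end of each simulated sublayer.

\begin{theorem}\label{thm:transformer}
Suppose every MLP in a transformer has SiLU activation and at most $\ell$ neurons. Then the transformer is computed exactly, in the corner of a padded residual stream, by an attention-only network in which each MLP sublayer is replaced by $\lceil\log_2(\ell+1)\rceil+2$ heads and each attention sublayer keeps its number of heads. The bounds on $T$ and $E$ in Theorem \ref{thm:main} hold regardless of depth.
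\end{theorem}

\begin{proof}
Add zero neurons so that every MLP has exactly $\ell$. The construction above, with one head per layer, then uses the same $C$ for all of them. We show that each sublayer can be simulated so as to take $(X\oplus\mathbf 0)+C$ to $(X'\oplus\mathbf 0)+C$, where $X'$ is the output of the sublayer on $X$.

For an MLP, run the construction without Lemma \ref{lem:readout}, and add one layer with two heads. In the first head, each token $(n,\star)$ attends to itself, every other $(n,u)$ attends to $(n,\circ)$, and $W_{OV}$ writes $wR$ into the data block. The work block of $(n,\circ)$ is always zero, so this head outputs $f(X)\oplus\mathbf 0$. The second head has the identity mask, and its $W_{OV}$ is minus the projection onto the work block. It returns that block to zero.

For an original attention head $h$, pad both parameter matrices with zeros, keep its mask on the tokens $(n,\star)$, and let every other $(n,u)$ attend only to $(n,\circ)$. The output is $h(X)\oplus\mathbf 0$. In both cases, applying LayerNorm to the corner finishes the step.
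\end{proof}

\section{Lower Bounds on Heads and Tokens}\label{sec:lower}

Could a different construction use fewer heads, or avoid the scratch tokens? In this section we show that it could not.

Far from the origin in a typical direction, every attention matrix is nearly constant. The stack is then nearly affine, and by \eqref{eqn:paths} its slope is a combination of the matrices $W_p$. These matrices must therefore span all the slopes that the MLP has at infinity. \citet{usami} use limits along rays, together with continuation from open sets, for one layer with fixed keys and values, and \citet{su} count the linear regions of transformers in a hard-attention limit. For a deep softmax stack we also need a rate of convergence, because errors in one layer are multiplied by large numbers in the logits of the next.

\begin{lemma}\label{lem:rays}
For every attention stack there are a nonzero polynomial $\Delta$ on $M_{N,D}$ and a set $\mathcal Y$ of at most $T^{TH}$ affine maps, each of the form
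\[ Y(X)=\sum_p\bar A_p\,Z_0(X)\,W_p\qquad\text{with constant matrices }\bar A_p, \]
with the following property. Whenever $\Delta(U)\neq0$, there are $Y\in\mathcal Y$ and $c>0$ such that $Z_L(\tau U)=Y(\tau U)+O(e^{-c\tau})$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
We use induction on $L$. For $L=0$ take $\Delta=1$ and $\mathcal Y=\{Z_0\}$. Suppose $\Delta$ and $\mathcal Y$ work for the first $L-1$ layers. For $Y\in\mathcal Y$ and a head $s$ in layer $L$, the entries of $Q=YW_{QK}Y^\top$ are polynomials in $X$. Call two unmasked columns $v,v'$ of row $u$ \emph{equivalent} if $Q_{uv}-Q_{uv'}$ is a constant polynomial. Multiply $\Delta$ by the top-degree homogeneous part of every nonconstant difference $Q_{uv}-Q_{uv'}$, over all $Y,s,u,v,v'$.

Suppose the new polynomial is nonzero at $U$, and take $Y$ and $c$ from the inductive hypothesis. Along the ray $\tau U$, every nonconstant difference is a nonconstant polynomial in $\tau$. So in each row, one equivalence class eventually exceeds all the others by at least a positive multiple of $\tau$. Hence $\msoftmax(Q(\tau U),\Lambda)$ converges exponentially fast to a matrix $\bar A_s$, each row of which is the softmax over the winning class. Differences within a class are constant, so $\bar A_s$ is determined by $Y$, $s$ and the winning classes.

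Since $Y(\tau U)=O(\tau)$, the true logits differ from $Q(\tau U)$ by $O(\tau e^{-c\tau})$. Masked softmax is Lipschitz, so the true attention matrix also converges exponentially fast to $\bar A_s$. Using $Y(\tau U)=O(\tau)$ again, we find that $Z_L$ is exponentially close along the ray to $Y+\sum_s\bar A_sYW_s$, where $s$ runs over layer $L$. This map has the required form. Each of the $TH_L$ rows has at most $T$ possible winning classes, so each $Y$ gives rise to at most $T^{TH_L}$ such maps.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $f$ be a separated MLP with a ReLU-like activation. Suppose a stack of shape $(H_1,\dots,H_L)$ satisfies $\sup_X\|F(X)-X-f(X)\|<\infty$. Then
\[ \prod_{j=1}^L(H_j+1)\ \geq\ \dim\spn\{I_D,a_1v_1,\dots,a_\ell v_\ell\}. \]
If $f$ is nondegenerate, then also
\[ HT\log_2T\ \geq\ N\dim\spn\{a_1,\dots,a_\ell\}. \]
\end{theorem}

\begin{proof}
The hyperplanes $\{x:xa_i=0\}$ cut $\R^D$ into open cones, which we call chambers. For a chamber $\Gamma$ let
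\[ J_\Gamma=I_D+\sum_{i\,:\,xa_i>0\text{ on }\Gamma}a_iv_i. \]
Fix chambers $\Gamma_1,\dots,\Gamma_N$, and let $\Psi$ be the linear map on $M_{N,D}$ that multiplies row $n$ by $J_{\Gamma_n}$. Let $\mathcal O$ be the open set of matrices whose $n$th row lies in $\Gamma_n$ for every $n$. Since the activation is ReLU-like, $F(\tau U)/\tau\to\Psi(U)$ for $U\in\mathcal O$.

For $Y\in\mathcal Y$, let $\hat Y$ be the top-left $N$-by-$D$ corner of its linear part. By Lemma \ref{lem:rays}, the set $\mathcal O$ is covered by the zero set of $\Delta$ and the finitely many subspaces $\{U:\hat Y(U)=\Psi(U)\}$. One of these subspaces must be the whole space, so $\hat Y=\Psi$ for some $Y$. Apply this identity to matrices supported on the first row, and read off the first row. This gives
\[ J_{\Gamma_1}=\sum_p(\bar A_p)_{11}\,\hat W_p, \]
where $\hat W_p$ is the top-left $D$-by-$D$ corner of $W_p$.

The span of the $\hat W_p$ therefore contains every $J_\Gamma$, as well as $\hat W_\varnothing=I_D$. Since $f$ is separated, for each $i$ some point lies on the $i$th hyperplane and on no other. The matrices $J_\Gamma$ of the two chambers that meet at this point differ by $\pm a_iv_i$. So the span contains every $a_iv_i$, and counting words gives the first inequality.

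Let $d=\dim\spn\{a_i\}$. There are at least $2^d$ chambers, since $d$ independent linear forms take all sign patterns. If $f$ is nondegenerate, distinct chambers have distinct matrices $J_\Gamma$. There are then at least $2^{Nd}$ distinct maps $\Psi$, each equal to some $\hat Y$, so $T^{TH}\geq2^{Nd}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, converse]
Both $F(X)$ and $X+f(X)$ are real analytic on $M_{N,D}$. If they agree on a nonempty open set, they agree everywhere. Now apply the first inequality of Theorem \ref{thm:lower}, whose right side is $\ell+1$.
\end{proof}

\begin{remark}
In the usual regime $\ell\le4D$ with $D>4$, the second inequality gives $HT\log_2T\geq N\ell/4$ for almost every MLP. Among stacks with $O(\log\ell)$ heads, the number of tokens in Theorem \ref{thm:main} is thus optimal up to a factor $O(\log^2\ell\cdot\log(N\ell))$.
\end{remark}

For sparse masks there is a sharp bound, which comes from counting exponentials. Its proof uses the standard device of isolating one ridge function by directional derivatives (see, e.g., \citealp{diaconis}).

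\begin{theorem}\label{thm:sparse}
Let $f$ be a separated SiLU MLP in which every $v_i$ is nonzero and $a_1,\dots,a_\ell$ are linearly independent over $\mathbb Q$. If a stack implements $f$, and $|\Lambda_s|$ is the number of ones in the mask of head $s$, then
\[ \sum_s\bigl(|\Lambda_s|-T\bigr)\geq N\ell. \]
\end{theorem}

\begin{proof}
We work in the field of fractions of the real analytic functions on $M_{N,D}$. Start with the field $\R(X)$ of rational functions and go through the layers in order. In each row of each head, fix one unmasked logit, and adjoin the exponentials of the differences between the other unmasked logits and this one. By induction, the logits of layer $j$ lie in the field built before that layer, and the entries of $Z_j$ lie in the field built after it. The final field $\mathcal F$ contains the entries of $f(X)$, and its transcendence degree over $\R(X)$ is at most $\sum_s(|\Lambda_s|-T)$. It is closed under partial derivatives, because $\partial e^g=(\partial g)e^g$.

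Fix $n$ and $i$, and put $y=x_na_i+b_i$. For each $i'\neq i$ choose a direction orthogonal to $a_{i'}$ but not to $a_i$. Differentiating $f(x_n)$ once in each of these directions leaves a nonzero multiple of $\SiLU^{(\ell-1)}(y)\,v_i$. Hence $\SiLU^{(\ell-1)}(y)\in\mathcal F$.

Since $\sigma'=\sigma-\sigma^2$, the derivative $\sigma^{(k)}$ is a polynomial of degree $k+1$ in $\sigma$. So $\SiLU^{(k)}(y)=y\sigma^{(k)}(y)+k\sigma^{(k-1)}(y)$ is a nonconstant polynomial in $\sigma(y)$ with coefficients in $\R(X)$. It follows that $\sigma(y)$, and hence $e^{x_na_i}$, is algebraic over $\mathcal F$.

By independence over $\mathbb Q$, distinct monomials in the $N\ell$ functions $e^{x_na_i}$ are exponentials of distinct linear forms. Such exponentials are linearly independent over $\R(X)$. The $N\ell$ functions are therefore algebraically independent over $\R(X)$, and $\mathcal F$ has transcendence degree at least $N\ell$.
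\end{proof}

The hypotheses hold for almost every MLP when $D\geq2$. The mask of Huben and Morris has $T=N+1$ and $|\Lambda|=2N+1$. A stack that uses this mask in every head therefore needs $\ell$ heads, whatever its depth and number of features.

\section{Other Activation Functions and Wider MLPs}

Theorem \ref{thm:lower} involves the dimension of the span of the $a_iv_i$, which is at most $D^2$ however large $\ell$ is. We now show that this dimension controls the upper bound too. Extra sigmoids then cost tokens but no heads, which lets us handle other activations.

\begin{theorem}\label{thm:gated}
Let $f$ act on rows by a finite sum
\[ f(x)=\sum_i\sigma(xa_i+b_i)\,(xK_i+d_i), \]
where $d_i\in M_{1,D}$ and the $K_i$ lie in a subspace of $M_{D,D}$ of dimension $r\ge1$. Then $f$ is implemented by a stack with $\lceil\log_2(r+2)\rceil+1$ heads.
\end{theorem}

\begin{proof}
Let $B_1,\dots,B_r$ be a basis of the subspace, and let $B_0=-(B_1+\dots+B_r)$. Since $B_0,\dots,B_r$ sum to zero, each $K_i$ is a combination of them with positive coefficients. For the same reason,
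\[ \sigma(y)\,d=\sum_{\beta=0}^r\Bigl(\sigma(-y)\,xB_\beta+\bigl(1-\sigma(-y)\bigr)\frac d{r+1}\Bigr). \]
We can therefore write $f$ as a finite sum
\begin{equation}\label{eqn:terms}
f(x)=\kappa\sum_t\pi_t\bigl(g_t\,xB_{\beta(t)}+(1-g_t)\,e_t\bigr),
\end{equation}
where $\kappa>0$, $\pi$ is a probability vector, each $e_t$ is a constant row, and each $g_t$ is $\sigma$ of an affine function of $x$.

Use $L=\lceil\log_2(r+2)\rceil+1$ layers with one head each. There are $2^{L-1}-1\geq r+1$ words of length at least two that end in layer $L$. Choose distinct such words $p_0,\dots,p_r$, with lengths $m_0,\dots,m_r$.

Take the roles $\star$, $\circ$, and $(t,k)$ for $0\le k<m_{\beta(t)}$. For $k\ge1$, in the head named by the $k$th letter of $p_{\beta(t)}$, row $(t,k)$ is $g_t\delta_\star+(1-g_t)\delta_{(t,0)}$ if $k=1$ and $\delta_{(t,k-1)}$ if $k>1$. In the last head, row $\star$ is $\sum_t\pi_t\delta_{(t,m_{\beta(t)}-1)}$. Every other row of every head is $\delta_\circ$. Lemma \ref{lem:patterns} produces these patterns $P_s$.

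The work block consists of vectors $w_{\beta,k}\in\R^D$ for $0\le\beta\le r$ and $1\le k\le m_\beta$. Let $w_{\beta,0}$ be the linear function of the data and label blocks that equals $xB_\beta$ at $\star$, equals $e_t$ at $(t,0)$, and vanishes at all other roles. As before, $W_s$ writes $w_{\beta,k-1}$ into $w_{\beta,k}$ whenever $s$ is the $k$th letter of $p_\beta$. By \eqref{eqn:paths}, the final value of $w_{\beta,m_\beta}$ at $\star$ is the average of $w_{\beta,0}$ with respect to $\delta_\star P_{p_\beta}$.

To compute this distribution, read $p_\beta$ backwards. Its last letter sends mass $\pi_t$ from $\star$ to $(t,m_{\beta(t)}-1)$. If $\beta(t)=\beta$, this mass ends up distributed as $g_t\delta_\star+(1-g_t)\delta_{(t,0)}$. If $p_\beta$ is a proper suffix of $p_{\beta(t)}$, it ends at some $(t,k)$ with $k\geq1$. In all other cases it ends at $\circ$: either a letter fails to match, or the mass reaches $\star$ and $(t,0)$ with letters still to be read. Only the first case contributes to the average. By \eqref{eqn:terms}, we get $f(x)=\kappa\sum_\beta w_{\beta,m_\beta}$ at $\star$, and Lemma \ref{lem:readout} applies.
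\end{proof}

Since $\SiLU(xa_i+b_i)v_i=\sigma(xa_i+b_i)(xa_iv_i+b_iv_i)$, every SiLU MLP on $\R^D$, of any width, is implemented exactly by $\lceil\log_2(D^2+2)\rceil+1$ heads.

\begin{corollary}\label{cor:relu}
Let $f$ be an MLP with a ReLU-like activation $\alpha$, and suppose that $r=\dim\spn\{a_1v_1,\dots,a_\ell v_\ell\}\geq1$. For every $\epsilon>0$ there is a stack with $\lceil\log_2(r+2)\rceil+1$ heads such that
\[ \sup_{X\in M_{N,D}}\|F(X)-X-f(X)\|<\epsilon. \]
If $f$ is separated, every stack for which this supremum is finite has at least $\lceil\log_2r\rceil$ heads.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem \ref{thm:lower}. For the upper bound, the function $\phi=\alpha-\SiLU$ is continuous and vanishes at $\pm\infty$. We approximate it by sigmoids in the usual way. Given $\eta>0$, choose $t_0<\dots<t_m$ so that $|\phi|\le\eta$ outside $(t_0,t_m)$ and $\phi$ varies by at most $\eta$ on each $[t_{k-1},t_k]$. With $d_k=\phi(t_k)-\phi(t_{k-1})$, the step function $\sum_{k=1}^md_k\mathbf 1[t\geq t_k]$ is within $3\eta$ of $\phi$ on $\R$.

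Replace each step by $\sigma(\theta(t-t_k))$. At any $t$, the term whose $t_k$ is nearest to $t$ changes by at most $\eta$, and the total change in the other terms tends to zero uniformly as $\theta\to\infty$. So for large $\theta$, the function
\[ \tilde\alpha(t)=\SiLU(t)+\sum_{k=1}^md_k\,\sigma(\theta(t-t_k)) \]
is within $5\eta$ of $\alpha$ on $\R$. The MLP with activation $\tilde\alpha$ and the weights of $f$ has the form in Theorem \ref{thm:gated}, with each matrix equal to $0$ or to some $a_iv_i$. It differs from $f$ by at most $5\eta\sum_i\|v_i\|$ in each row. Now take $\eta$ small.
\end{proof}

For almost every GeLU layer with the dimensions of GPT-3, 17 heads thus give arbitrarily small uniform error, while 15 heads cannot give bounded error.

\section{Removing the Masks}

The constructions so far use specially chosen masks, and one might suspect that the savings come from them. Huben and Morris imitate a mask by adding one-hot position labels and very large logits, which is approximate and works on compact sets. We use the same labels, but write each sparse pattern as a difference of two dense ones. This introduces no error.

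\begin{theorem}\label{thm:unmasked}
Let $m\geq1$. Every SiLU MLP with at most $2^m$ neurons is implemented by a stack with $8m+2$ heads and $N2^m+1$ tokens in which every mask is the all-ones matrix.
\end{theorem}

\begin{proof}
Add zero neurons if necessary, and index the neurons by $z\in\{0,1\}^m$ in lexicographic order. Put $y_{n,z}=x_na_z+b_z$. Take tokens $(n,z)$ and one null token $\circ$. The data block is $x_n$ at $(n,0\cdots0)$ and zero elsewhere. This time the label block is a one-hot encoding of all $T$ tokens.

Every constant stochastic matrix with positive entries is the attention matrix of an unmasked head, since the logarithms of its entries can be put in the label--label block of $W_{QK}$. Let $J$ be the uniform stochastic matrix. For any constant stochastic $A$ and any $W$,
\[ AZW=\tfrac12(A+J)\,Z\,(2W)+JZ\,(-W). \]
So the map $Z\mapsto AZW$, which we call a \emph{copy}, costs two unmasked heads. In each copy below, the tokens not mentioned attend to $\circ$. This includes $\circ$ itself, whose work block stays zero.

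The work block consists of vectors $u^1,\dots,u^m$ and $w^0,\dots,w^m$, where $u^k$ and $w^k$ have length $2^{m-k}$. Let $u^0$ be the linear function of the data and label blocks that equals $(y_{n,z})_z$ at $(n,0\cdots0)$ and zero elsewhere. Number the two halves of a vector $0$ and $1$.

\emph{Distributing the inputs.} For $k=1,\dots,m$, use a layer with two copies, indexed by $d\in\{0,1\}$. Copy $d$ writes half $d$ of $u^{k-1}$ into $u^k$. In it, each $(n,z)$ with $z_k=d$ attends to $(n,0\cdots0)$ if $k=1$, and to itself if $k>1$. After these layers, $u^m=y_{n,z}$ at the token $(n,z)$.

\emph{Applying SiLU.} Let $t=(n,z)$, and let $\mu$ be a positive probability vector on the non-null tokens. In row $t$, take the logit $y_t+\log\mu_v$ at each non-null $v$, and the logit $0$ at $\circ$. These logits are bilinear in the features, since $y_t$ is the query's coordinate $u^m$ and the rest is determined by the labels. They give the row $\sigma(y_t)\mu+(1-\sigma(y_t))\delta_\circ$.

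Let $\nu$ be uniform on the non-null tokens, and let $W$ write $u^m$ into $w^m$. Use one head with $\mu=(\delta_t+\nu)/2$ and $W_{OV}=2W$, and one with $\mu=\nu$ and $W_{OV}=-W$. Treat row $\circ$ as in a copy. The terms involving $\nu$ cancel, leaving $w^m=\SiLU(y_{n,z})$ at $(n,z)$.

\emph{Collecting the outputs.} For $k=m,\dots,1$, use a layer with two copies. Copy $d$ writes $w^k$ into half $d$ of $w^{k-1}$. In it, each token $(n,z_1\cdots z_{k-1}0\cdots0)$ attends to $(n,z_1\cdots z_{k-1}d\,0\cdots0)$. By induction, $w^{k-1}$ at the former token then lists the activations of all neurons whose index begins with $z_1\cdots z_{k-1}$.

At the end, $w^0$ at $(n,0\cdots0)$ lists all the activations, so Lemma \ref{lem:readout} applies. We have used $4m$ copies and two further heads.
\end{proof}

\section{Limitations}

Our constructions save heads, but they do not save computation. Huben and Morris add one token and one feature, and their heads have internal dimension 1. Theorem \ref{thm:main} adds $O(N\ell\log\ell)$ tokens and $O(\ell\log\ell)$ features, and its heads can have internal dimension of order $\ell$. Section \ref{sec:lower} shows that the token cost is unavoidable up to logarithmic factors when $\ell=O(D)$. We have not tried to minimize the number of features.

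The lower bounds concern exact equality on an open set, or bounded error on all inputs. They do not apply to approximation on a fixed compact set, or to stacks with normalization between their layers. Theorem \ref{thm:transformer} also relies on the stated convention for LayerNorm.

Finally, the head count is exact only for nondegenerate SiLU MLPs. For other separated MLPs with ReLU-like activations and $r\geq2$, our upper and lower bounds can differ by two heads. We do not claim that the constant in Theorem \ref{thm:unmasked} is optimal.

\section{Discussion}

For a nondegenerate SiLU layer, we have found every arrangement of attention heads that can implement it: there must be at least one nonempty path per neuron. In a single layer, the paths are the heads, which gives the count of Huben and Morris. With one head per layer, the paths are the nonempty sets of heads, and the count drops to $\lceil\log_2(\ell+1)\rceil$.

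For interpretability, this means that the number of heads can greatly understate what an attention-only model computes. Sixteen heads can carry tens of thousands of independent neurons, one for each virtual head. It would be interesting to learn whether trained models with spare tokens ever use their virtual heads in this way, and whether a whole transformer can be converted exactly, with logarithmically many heads per MLP, using only the causal mask.

\begin{thebibliography}{99}

\bibitem[Brown et~al.(2020)]{brown}
T.~Brown et~al. Language models are few-shot learners. \emph{NeurIPS}, 2020.

\bibitem[Chen and Wang(2026)]{chen}
Y.~Chen and J.~Wang. Equivariance and minimum head counts in looped self-attention. arXiv:2612.43344, 2026.

\bibitem[Diaconis and Shahshahani(1984)]{diaconis}
P.~Diaconis and M.~Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM Journal on Scientific and Statistical Computing}, 5(1), 1984.

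\bibitem[Dong et~al.(2021)]{dong}
Y.~Dong, J.-B.~Cordonnier, and A.~Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. \emph{ICML}, 2021.

\bibitem[Elhage et~al.(2021)]{elhage}
N.~Elhage et~al. A mathematical framework for transformer circuits. \emph{Transformer Circuits Thread}, 2021.

\bibitem[Goyal et~al.(2023)]{goyal}
S.~Goyal et~al. Think before you speak: Training language models with pause tokens. arXiv:2310.02226, 2023.

\bibitem[Hu et~al.(2025)]{hu}
J.~Y.-C.~Hu, H.~Liu, H.-Y.~Chen, W.~Wu, and H.~Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.

\bibitem[Huben and Morris(2023)]{huben}
R.~Huben and V.~Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.

\bibitem[N.~Rajaraman et~al.(2024)]{markov}
N.~Rajaraman, M.~Bondaschi, K.~Ramchandran, M.~Gastpar, and A.~V.~Makkuva. Transformers on Markov data: Constant depth suffices. arXiv:2407.17686, 2024.

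\bibitem[R.~Rajaraman et~al.(2026)]{rst}
R.~Rajaraman, R.~Sundaram, and A.~Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

\bibitem[Su and Liu(2026)]{su}
Y.~Su and Y.~Liu. Geometric capacity of transformers: A tropical geometry perspective. arXiv:2604.14727, 2026.

\bibitem[Usami et~al.(2026)]{usami}
H.~Usami, K.~Hara, A.~Tsuboi, and N.~Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943, 2026.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani et~al. Attention is all you need. \emph{NeurIPS}, 2017.

\bibitem[Yang et~al.(2025)]{cookbook}
A.~Yang et~al. The transformer cookbook. arXiv:2510.00368, 2025.

\end{thebibliography}

\end{document}
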